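# How far below the root-n rate can differences between several covariance operators be detected?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boente, Rodriguez and Sued tested the equality of $k$ covariance operators with no assumption on the distributions beyond fourth moments. Their test detects additive contamination and common principal components alternatives at rate $n^{-1/2}$. We determine how far this can be improved by tests whose level holds uniformly under a known bound on a moment of order $q\ge4$. For every sequence of alternatives whose $q$-th moments are uniformly integrable and converge to values below the bound, we obtain the exact asymptotic power envelope. For the two families above, the root-$n$ rate is optimal if and only if $q=4$ or an explicit series converges. When a Gaussian reference population is compared with Gaussian populations whose covariance operator is larger by a common factor, we find the sharp detection boundary and attain it without knowing the operator. For Brownian motion, the boundary is of order $n^{-\frac23(1-1/q)}$.

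## 1 Introduction

When curves are recorded in several populations, the samples are often pooled to estimate a single covariance operator, so it is natural to test first whether the operators agree. Two-sample procedures were given by Panaretos *et al.* (2010), Gaines *et al.* (2011), Fremdt *et al.* (2013) and Pigoli *et al.* (2014). For $k$ samples, we refer among others to Boente *et al.* (2014), Paparoditis and Sapatinas (2016) and Guo *et al.* (2019).

Boente *et al.* (2014) use the statistic $T_{k,n}=n\sum_{i\ge2}\|\widehat\Gamma_i-\widehat\Gamma_1\|_2^2$, built from Hilbert–Schmidt distances between sample covariance operators. Their null hypothesis constrains only the covariance operators, so the means and all other features may vary across populations. They derive the limit of $T_{k,n}$ under two families of alternatives of the form $\Gamma_i=\Gamma_1+n^{-1/2}\Delta_i$. In the first, an independent process of size $n^{-1/4}$ is added to the observations. In the second, the eigenvalues are perturbed and the eigenfunctions are kept. They make a point of requiring only four moments, where Gaines *et al.* (2011) require $4+\delta$.

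The usual arguments do not tell whether the rate $n^{-1/2}$ is the best possible for these alternatives. A one-dimensional submodel gives a lower bound for the worst direction, but not for a given one. For the proportional Brownian motions in their simulation study, the null and alternative Gaussian laws are mutually singular, so comparing them gives no bound at all. The statistical gain from such singularities has been studied by Delaigle and Hall (2012) and Santoro *et al.* (2025). Here, however, a test must also keep its level at non-Gaussian laws. Optimality results such as those of Cai and Ma (2013) and Hansen *et al.* (2026) concern covariance matrices, with power measured in the worst case or on average.

In this paper, we compute the largest asymptotic power at a given alternative among tests whose level holds for all null distributions with $\mathbb E\|X-\mathbb EX\|^q\le L$. The result shows that the difference between four and $4+\delta$ moments affects the rate itself.

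To fix ideas, let the first population be a Brownian motion that satisfies the moment bound strictly. Let the others be Brownian motions multiplied by $(1+\epsilon_n)^{1/2}$, with $\epsilon_n>0$. The smallest detectable $\epsilon_n$ is of order
$$n^{-\frac23(1-1/q)}.$$
This is $n^{-1/2}$ for $q=4$ and is polynomially smaller for every $q>4$. In the latter case we also give the limiting power envelope explicitly.

Several ingredients come from inference on a scalar mean.

- Hiding a small mass far from the data goes back to Bahadur and Savage (1956). Devroye *et al.* (2016) use it under moment bounds.
- The closest earlier result that we know of is due to Dang *et al.* (2023). They obtain lower bounds at each distribution, up to constant factors, by either tilting it or reweighting its tails.
- Critical values made of a variance term and a tail term appear in empirical Bernstein bounds (Maurer and Pontil, 2009). Romano and Wolf (2000) and Ramdas and Martinez-Taboada (2026) show that uniform validity is compatible with Gaussian efficiency at a fixed distribution.
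- Convex duality is used to find least favourable laws by Goldenshluger *et al.* (2015) and, for moment classes, by van Parys and Zwart (2026).

In our problem, the best quadratic functional of the curves changes with $n$. Tilting and hidden mass can then both contribute at first order, and we combine them with exact constants. To our knowledge, the resulting envelope and rates are new.

Section 2 fixes the notation. Section 3 defines a family of tests and gives the power envelope. Section 4 applies it to local alternatives, and Section 5 describes a data-driven test. Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries and notation

Let $\mathcal H$ be a real separable Hilbert space, and put $(x\otimes y)v=\langle y,v\rangle x$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. For self-adjoint operators, $A\preceq A'$ means that $A'-A$ is non-negative, and $A^+$, $A^-$ are the positive and negative parts of $A$.

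Throughout, $k\ge2$, $q\in[4,\infty)$, $L>0$ and $\alpha\in(0,1)$ are fixed, and
$$\gamma=1-2/q\in[1/2,1).$$
For a law $P$ on $\mathcal H$, let $\Gamma(P)$ be its covariance operator and let $m_q(P)=\mathbb E_P\|X-\mathbb E_PX\|^q$. We observe independent $X_{ij}\sim P_i$, $1\le j\le n_i$, $1\le i\le k$, where $n=\sum n_i$ and $n_i/n\to\tau_i\in(0,1)$. We write $\mathbf P=(P_1,\dots,P_k)$. The null hypothesis is
$$\mathcal P_0=\{\mathbf Q:\ \Gamma(Q_1)=\dots=\Gamma(Q_k),\ \max_i m_q(Q_i)\le L\}.$$
Tests may be randomized. The *power envelope* is
$$\Pi_n(\mathbf P)=\sup\Big\{\mathbb E_{\mathbf P}\varphi:\ \sup_{\mathbf Q\in\mathcal P_0}\mathbb E_{\mathbf Q}\varphi\le\alpha\Big\}.$$
A sequence of tests is *valid* if its sizes $\alpha_n$ over $\mathcal P_0$ satisfy $\limsup\alpha_n\le\alpha$. Multiplying such a test by $\alpha/\max(\alpha,\alpha_n)$ gives a test of level $\alpha$ and changes its power by $o(1)$.

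The alternatives $\mathbf P_n=(P_{1,n},\dots,P_{k,n})$ will satisfy the following assumption.

**(A)** For each $i$, the variables $\|X-\mathbb EX\|^q$ with $X\sim P_{i,n}$ are uniformly integrable in $n$, and $m_q(P_{i,n})\to L-B_i$ for some $B_i>0$.

A *contrast* is a tuple $\mathbf A=(A_1,\dots,A_k)$ of bounded self-adjoint operators with $\sum A_i=0$. Since $-\|A_i^-\|\,\mathrm{Id}\preceq A_i\preceq\sum_{l\ne i}\|A_l^-\|\,\mathrm{Id}$, we have
$$|\mathbf A|:=\max_i\|A_i\|\le\sum_i\|A_i^-\|.\tag{1}$$
Let $\mathcal A_n(M)$ be the set of contrasts with $|\mathbf A|\le Mn^\gamma$. With $X_i\sim P_i$ and $\mu_i=\mathbb EX_i$, define
$$\psi_{\mathbf P}(\mathbf A)=\sum_i\operatorname{tr}\{A_i\Gamma(P_i)\},\qquad \sigma^2_{\mathbf P}(\mathbf A)=\sum_i\frac1{n_i}\operatorname{Var}\langle X_i-\mu_i,A_i(X_i-\mu_i)\rangle .$$
We write $\psi_n$, $\sigma_n$ and $\Pi_n$ when $\mathbf P=\mathbf P_n$. Note that $\psi_{\mathbf Q}=0$ for $\mathbf Q\in\mathcal P_0$.

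Finally, let $\Phi$ be the standard normal distribution function and put
$$z(x)=\Phi^{-1}(\alpha e^x),\qquad s_i(x)=B_i^{2/q}(x/n_i)^\gamma,\qquad 0\le x<\log(1/\alpha).$$
The functions $s_i$ are concave. The function $z$ increases to $\infty$, and it is convex because $\log\Phi$ is concave and increasing. Set $|\nu|=\sum\nu_i$ and $\mathcal V=\{\nu\in[0,\infty)^k:|\nu|<\log(1/\alpha)\}$.

## 3 The test statistic and the power envelope

To motivate the test, suppose that the $i$-th null distribution has a mass $\nu_i/n_i$ far from the origin. None of these masses is sampled with probability about $e^{-|\nu|}$. By Hölder's inequality, the $i$-th one can still add an operator of trace $s_i(\nu_i)$ to the covariance. A test that never rejects after seeing a distant observation may use conditional level $\alpha e^{|\nu|}$, but it must allow for this bias.

Let $b_n\to\infty$ with $b_n^q/n\to0$. Put $Y_{ij}=X_{ij}-\overline X_i$ and $\widehat\Gamma_i=n_i^{-1}\sum_jY_{ij}\otimes Y_{ij}$. Given a contrast $\mathbf A$, define
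$$\widehat m_i=\frac1{n_i}\sum_j\|Y_{ij}\|^q,\qquad \widehat s_i(x)=(L-\widehat m_i)_+^{2/q}(x/n_i)^\gamma,$$
$$\widehat\sigma^2=\sum_{i,j}\frac1{n_i^2}\big\{\langle Y_{ij},A_iY_{ij}\rangle-\operatorname{tr}(A_i\widehat\Gamma_i)\big\}^2,\qquad\widehat\omega=\max(1,\widehat\sigma).$$
With $Z\sim N(0,1)$ independent of the data, the test statistic is
$$S_n=\sum_i\operatorname{tr}(A_i\widehat\Gamma_i)+(1-\widehat\sigma^2)_+^{1/2}Z .$$
The test $\varphi_n(\mathbf A)$ rejects when
$$\max_{i,j}\|Y_{ij}\|\le b_n\quad\text{and}\quad S_n>\sup_{\nu\in\mathcal V}\Big\{\sum_i\|A_i^-\|\,\widehat s_i(\nu_i)-\widehat\omega\,z(|\nu|)\Big\}.\tag{2}$$
Its power is described by
$$F_n(\mathbf A,\nu)=\psi_n(\mathbf A)-\sum_i\|A_i^-\|s_i(\nu_i)+z(|\nu|),\qquad G_n(\mathbf A)=\inf_{\nu\in\mathcal V}F_n(\mathbf A,\nu).$$

**Proposition 3.1.** *Let $M<\infty$.*

*a) We have $\limsup_n\ \sup_{\mathbf A\in\mathcal A_n(M)}\ \sup_{\mathbf Q\in\mathcal P_0}\mathbb E_{\mathbf Q}\varphi_n(\mathbf A)\le\alpha$.*

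*b) Assume (A) and that $nP_{i,n}(\|X-\mathbb EX\|>b_n/2)\to0$ for all $i$. If $\mathbf A_n\in\mathcal A_n(M)$ and $\limsup\sigma_n(\mathbf A_n)\le1$, then $\mathbb E_{\mathbf P_n}\varphi_n(\mathbf A_n)=\Phi(G_n(\mathbf A_n))+o(1)$.*

The main result states that no test does asymptotically better than the best member of this family.

**Theorem 3.1.** *Assume (A) and let $V_n=\sup\{G_n(\mathbf A):\sigma_n(\mathbf A)\le1\}\in[z(0),\infty]$. Then*
$$\Pi_n-\Phi(V_n)\to0 .$$
*Moreover, $V_n=\inf_{\nu\in\mathcal V}\{D_n(\nu)+z(|\nu|)\}$, where*
$$D_n(\nu)=\sup_{\sigma_n(\mathbf A)\le1}\Big\{\psi_n(\mathbf A)-\sum_i\|A_i^-\|s_i(\nu_i)\Big\}.$$

When only rates matter, a simpler quantity suffices.

**Corollary 3.1.** *Assume (A) and let*
$$K_n=\sup_{\mathbf A\neq0}\frac{\psi_n(\mathbf A)}{\sigma_n(\mathbf A)+n^{-\gamma}|\mathbf A|}.$$
*If $K_n\to0$, then $\Pi_n\to\alpha$. If $K_n\to\infty$, then $\Pi_n\to1$.*

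**Remark 3.1.**

a) Some restriction such as the bound $L$ is necessary. Without it, arbitrarily small masses placed far enough away equalize any covariance operators, and no test has power above its size. This is the argument of Bahadur and Savage (1956).

b) The upper bound on the power is local. Its proof uses the level only at null laws within Hellinger distance $O(n^{-1/2})$ of the $P_{i,n}$.

c) Boente *et al.* (2014) establish their level at each fixed null law. Their rate is also attainable with uniform level. Indeed, $\mathbb E\,T_{k,n}$ is bounded over $\mathcal P_0$, so Markov's inequality provides a constant critical value.

## 4 Behaviour under local alternatives

We take the two models of Boente *et al.* (2014), with $n^{-1/2}$ replaced by a positive sequence $\epsilon_n\to0$. Let $W_1,\dots,W_k$ be centred, with common covariance operator $\Gamma$ and $\mathbb E\|W_i\|^q<L$. Write $\Gamma=\sum_j\lambda_j\phi_j\otimes\phi_j$, with $\lambda_1\ge\lambda_2\ge\cdots$. Let $X_1=\mu_1+W_1$.

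In the contamination model, for $i\ge2$,
$$X_i=\mu_i+W_i+\epsilon_n^{1/2}R_i,\tag{3}$$
where $R_i$ is centred and independent of $W_i$, has covariance operator $\Delta_i$, and satisfies $\mathbb E\|R_i\|^q<\infty$.

In the common principal components model, for $i\ge2$ and large $n$,
$$X_i=\mu_i+\sum_j(1+\epsilon_nd_{ij})^{1/2}\langle W_i,\phi_j\rangle\phi_j,\tag{4}$$
where $\inf_jd_{ij}>-\infty$ and $\mathbb E(\sum_jd_{ij}^2\langle W_i,\phi_j\rangle^2)^{q/2}<\infty$. Here we put $\Delta_i=\sum_jd_{ij}\lambda_j\phi_j\otimes\phi_j$, which is trace class by the Cauchy–Schwarz inequality.

In both models, $\Gamma_i=\Gamma+\epsilon_n\Delta_i$ for $i\ge2$. Assumption (A) holds because $X_i-\mu_i\to W_i$ in $L^q$.

Let $\mathcal F$ be the space of self-adjoint Hilbert–Schmidt operators. The operator $\Upsilon_{\rm w}$ of Boente *et al.* (2014) acts on $(A_2,\dots,A_k)\in\mathcal F^{k-1}$. With $A_1=-\sum_{i\ge2}A_i$, its quadratic form is
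$$\sigma_*^2(\mathbf A)=\sum_{i=1}^k\tau_i^{-1}\operatorname{Var}\langle W_i,A_iW_i\rangle .$$
Let $\theta_\ell$ be its eigenvalues, and let $\eta_\ell$ be the coordinates of $(\Delta_2,\dots,\Delta_k)$ in a complete orthonormal eigenbasis. These are the quantities in the limit $\sum_\ell(\theta_\ell^{1/2}Z_\ell+\eta_\ell)^2$ of $T_{k,n}$. Define
$$\mathcal I=\sum_\ell\eta_\ell^2/\theta_\ell,$$
with $0/0=0$ and $x/0=\infty$ for $x>0$.

**Theorem 4.1.** *Assume model (3) or model (4).*

*a) If $q=4$ or $\mathcal I<\infty$, then $\Pi_n\to\alpha$ for every $\epsilon_n=o(n^{-1/2})$.*

*b) If $q>4$ and $\mathcal I=\infty$, then $\Pi_n\to1$ for some $\epsilon_n=o(n^{-1/2})$.*

*c) In all cases, $\Pi_n\to\alpha$ when $\epsilon_n=o(n^{-\gamma})$.*

We now locate the boundary in a setting that contains both simulation designs of Boente *et al.* (2014). The null hypothesis remains the whole of $\mathcal P_0$.

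**(G)** Model (3) holds with $\epsilon_n=O(n^{-1/2})$. The $W_i$ are Gaussian, $\Gamma\ne0$, and $R_2,\dots,R_k$ have a common law with covariance operator $\Delta$.

Under (G), all the $B_i$ equal $B=L-\mathbb E\|W_1\|^q$. Taking $R_i$ distributed as $W_1$ gives the proportional alternatives $\Gamma_2=\dots=\Gamma_k=(1+\epsilon_n)\Gamma$.

Fix a target power $\beta\in(\alpha,1)$. Let $x_\beta=\log(\beta/\alpha)$, $z_\beta=z(x_\beta)=\Phi^{-1}(\beta)$ and $N=n_1(n-n_1)/n$. For $t>0$ and $w\ge0$, put
$$u(t)=\sum_j\min(\lambda_j,t),\qquad w_n(t)=\Big\{\frac2N\sum_j\min(\lambda_j,t)^2\Big\}^{1/2},$$
$$c_n(w)=\max_{0\le x\le x_\beta}\{s_1(x)+w(z_\beta-z(x))\},\qquad \epsilon_n^*(\beta)=\inf_{t>0}\frac{c_n(w_n(t))}{u(t)} .$$
The choice $t=\lambda_1$ shows that $\epsilon^*_n(\beta)=O(n^{-1/2})$.

**Theorem 4.2.** *Assume (G).*

*a) If $\Delta\preceq\Gamma$ and $\epsilon_n\le\epsilon_n^*(\beta)$ for large $n$, then $\limsup\Pi_n\le\beta$.*

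*b) If $\langle\phi_j,\Delta\phi_j\rangle\ge\lambda_j$ for all $j$ and $\liminf\epsilon_n/\epsilon_n^*(\beta)\ge1$, then $\liminf\Pi_n\ge\beta$.*

*In particular, $\Pi_n\to\beta$ when $\Delta=\Gamma$ and $\epsilon_n=\epsilon_n^*(\beta)$.*

We call $e_n$ the *detection rate* if two conditions hold. First, $\Pi_n\to\alpha$ whenever $\epsilon_n=o(e_n)$. Second, for every $\beta<1$ there is a $\rho$ such that $\liminf\Pi_n\ge\beta$ for $\epsilon_n=\rho e_n$.

**Corollary 4.1.** *Assume (G).*

*a) If $\Delta=\Gamma$ and $\lambda_j\asymp j^{-r}$ with $r>1$, the detection rate is $n^{-(r-2/q)/(2r-1)}$.*

*b) Let the $W_i$ be standard Brownian motions in $L^2[0,1]$, let $\Delta=\Gamma$ and let $q>4$. If $\epsilon_n=\rho\,n^{-\frac23(1-1/q)}$ with $\rho>0$, then*
$$\Pi_n\to\inf_{0<x<\log(1/\alpha)}\Phi\Big(\kappa\,\rho^{3/2}x^{-\gamma/2}+\Phi^{-1}(\alpha e^x)\Big),\qquad \kappa=\frac{2\{\tau_1^{1+\gamma}(1-\tau_1)\}^{1/2}}{3\pi B^{1/q}}.\tag{5}$$

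*c) Let the $W_i$ be standard Brownian motions, and let each $R_i$ be the centred square of another one. Then the detection rate is $n^{-\frac23(1-1/q)}$.*

**Remark 4.1.** In case c), the smallest detectable amplitude $\epsilon_n^{1/2}$ is of order $n^{-(1-1/q)/3}$, to be compared with $n^{-1/4}$ in Boente *et al.* (2014). The decomposition in the proof of their Proposition 4.1 shows that $T_{k,n}$ has its null limit under (3) whenever $\epsilon_n=o(n^{-1/2})$. For $q>4$, it therefore misses a polynomial range of detectable alternatives in each case of Corollary 4.1.

## 5 Data-driven choice of the contrast

The tests that attain the envelope in Theorem 3.1 depend on the alternative. The boundary $\epsilon_n^*(\beta)$ can be attained without knowing $\Gamma$, the means or $\epsilon_n$. Fix $\beta\in(\alpha,1)$ and a number $B_0>0$. For large $n$, proceed as follows.

**Step 1.** Set aside the first $n_0=\lceil n/\log n\rceil$ observations of the first sample. Compute their unbiased sample covariance operator $\widetilde\Gamma$ and their centred empirical $q$-th moment $\widetilde m$. Put $\widetilde B=\max(B_0,L-\widetilde m)$.

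**Step 2.** Define $\widetilde s,\widetilde u,\widetilde w,\widetilde c$ as $s_1,u,w_n,c_n$, with $(\widetilde\Gamma,\widetilde B)$ in place of $(\Gamma,B)$. Let $\widetilde t$ be the smallest minimizer of $\widetilde c(\widetilde w(t))/\widetilde u(t)$ over $t\ge n^{-\gamma}$. If $\widetilde\Gamma=0$, take $\widetilde t=n^{-\gamma}$.

**Step 3.** With $g(y)=1/\max(1,y)$, put
$$\widetilde A=\frac{g(\widetilde\Gamma/\widetilde t\,)}{\max\{\widetilde w(\widetilde t\,),\ \widetilde s\,'(x_\beta)/z'(x_\beta)\}} .$$

**Step 4.** Apply the test (2) to the remaining observations, with $b_n=n^{1/(2q)}$, $A_1=-\widetilde A$ and $A_i=n_i\widetilde A/(n-n_1)$ for $i\ge2$.

The minimizer in Step 2 exists because the criterion is continuous and is constant for $t\ge\|\widetilde\Gamma\|$.

**Theorem 5.1.** *This test is valid over $\mathcal P_0$. Assume in addition (G), that $B\ge B_0$, and that $\langle\phi_j,\Delta\phi_j\rangle\ge\lambda_j$ for all $j$. If $\liminf\epsilon_n/\epsilon_n^*(\beta)\ge1$, the lower limit of its power is at least $\beta$. If $\epsilon_n/\epsilon_n^*(\beta)\to\infty$, its power tends to one.*

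**Remark 5.1.** The operator $g(\Gamma/t)$ standardizes the principal components whose variance exceeds $t$ and leaves the others unchanged. Decreasing $t$ averages the signal over more components. It also increases the relative effect of a hidden mass, and Step 2 balances the two.

## 6 Conclusions

We have obtained the asymptotic power envelope for testing equality of several covariance operators under a bound on one moment. Among tests with uniform level, the rate of Boente *et al.* (2014) cannot be improved for any of their two families of alternatives when only the fourth moment is bounded. A bound on any higher moment allows an improvement exactly when $\sum\eta_\ell^2/\theta_\ell=\infty$.

The results are asymptotic, with $k$ fixed and with $q$ and $L$ known. The data-driven test is proved to attain the sharp constant at one chosen power, under (G) with $\Delta=\Gamma$. We do not claim that a single test attains the envelope in every direction.

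## A Appendix

The class $\mathcal P_0$ and the tests (2) are invariant under separate translations of the samples, so we may centre the laws. We often omit the index $n$. Constants $C$ and $c_0>0$ do not depend on $n$. The proof of Proposition 3.1 uses only $n_i/n\to\tau_i$, so it also applies to the reduced samples of Section 5.

**Lemma A.1.** *Let the observations have laws $Q'_{i,n}$ supported by $\{\|x\|\le2b_n\}$, with $m_q(Q'_{i,n})$ bounded. Let $\mathbf A_n\in\mathcal A_n(M)$, $\sigma=\sigma_{\mathbf Q'}(\mathbf A_n)$ and $\omega=\max(1,\sigma)$. Then $\widehat m_i-m_q(Q_i')\to0$ and $\widehat\omega/\omega\to1$ in probability, and $(S_n-\psi_{\mathbf Q'}(\mathbf A_n))/\omega\to N(0,1)$ in distribution.*

**Proof.** After centring, $\|X_{ij}\|\le4b_n$ and $\|\overline X_i\|=O_{\mathbb P}(n^{-1/2})$. The variance of $n_i^{-1}\sum_j\|X_{ij}\|^q$ is at most $Cb_n^q/n\to0$. Minkowski's inequality then gives the first claim.

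Let $\xi_{ij}=n_i^{-1}[\langle X_{ij},A_iX_{ij}\rangle-\operatorname{tr}\{A_i\Gamma(Q_i')\}]$. These variables are independent and centred, and their variances add up to $\sigma^2$. They satisfy $|\xi_{ij}|\le Cn^{-2/q}b_n^2\to0$. Furthermore,
$$\sum_i\operatorname{tr}(A_i\widehat\Gamma_i)-\psi_{\mathbf Q'}(\mathbf A_n)=\sum_{i,j}\xi_{ij}-\sum_i\langle\overline X_i,A_i\overline X_i\rangle=\sum_{i,j}\xi_{ij}+O_{\mathbb P}(n^{\gamma-1}).$$

The number $\widehat\sigma$ is the Euclidean norm of the array $n_i^{-1}\langle Y_{ij},A_iY_{ij}\rangle$ centred within samples. Replacing $Y_{ij}$ by $X_{ij}$ changes each entry by at most $Cn^{\gamma-1}\|\overline X_i\|(\|X_{ij}\|+\|\overline X_i\|)$. It therefore changes the norm by $O_{\mathbb P}(n^{\gamma-1})$.

After this replacement, the squared norm is $\sum\xi_{ij}^2-\sum_in_i^{-1}(\sum_j\xi_{ij})^2$. The first term has mean $\sigma^2$ and variance at most $o(1)\sigma^2$. The second has mean $O(\sigma^2/n)$. Hence $\widehat\sigma=\sigma+o_{\mathbb P}(\omega)$, which proves the second claim.

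Along any subsequence with $\sigma^2/\omega^2\to v\in[0,1]$, Lindeberg's theorem gives $\sum\xi_{ij}/\omega\to N(0,v)$. Also $(1-\widehat\sigma^2)_+/\omega^2\to1-v$ in probability. The third claim follows. $\square$

We also need some facts on truncation. Let $Q$ be centred with $m_q(Q)\le C$, and let $O\subset\mathcal H$ have probability $p=O(1/n)$. Put $Q'=Q(\cdot\mid O^c)$ and $H=\mathbb E_Q[X\otimes X\,1_O]$. By the Cauchy–Schwarz inequality, the mean of $Q'$ has norm $O(n^{-1/2})$. Consequently,
$$\|\Gamma(Q)-\Gamma(Q')-H\|_1=O(1/n),\qquad m_q(Q)=m_q(Q')+\mathbb E_Q[\|X\|^q1_O]+o(1).\tag{A.1}$$
Hölder's inequality gives
$$\operatorname{tr}H\le(\mathbb E_Q[\|X\|^q1_O])^{2/q}p^\gamma.\tag{A.2}$$

**Proof of Proposition 3.1.** a) Take any sequences $\mathbf A_n\in\mathcal A_n(M)$ and $\mathbf Q_n\in\mathcal P_0$, with centred laws. Let $O=\{\|x\|>2b_n\}$ and $p_i=Q_i(O)$. Passing to a subsequence, assume that $n_ip_i\to\nu_i\in[0,\infty]$.

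The event $\mathcal E$ that no observation falls in $O$ has probability tending to $e^{-|\nu|}$. Rejection outside $\mathcal E$ requires $\|\overline X_i\|>b_n$ for some $i$, which has probability $o(1)$. This settles the case $|\nu|\ge\log(1/\alpha)$.

Suppose now that $\nu\in\mathcal V$. Conditionally on $\mathcal E$, the observations are independent with laws $Q_i'=Q_i(\cdot\mid O^c)$. Since $\psi_{\mathbf Q}=0$ and $m_q(Q_i)\le L$, relations (A.1), (A.2) and Lemma A.1 yield
$$\psi_{\mathbf Q'}(\mathbf A_n)=-\sum_i\operatorname{tr}(A_iH_i)+o(1)\le\sum_i\|A_i^-\|\operatorname{tr}H_i+o(1)\le\sum_i\|A_i^-\|\widehat s_i(\nu_i)+o_{\mathbb P}(1).$$
Use this $\nu$ in (2). Rejection then implies $S_n-\psi_{\mathbf Q'}(\mathbf A_n)>-\widehat\omega z(|\nu|)-o_{\mathbb P}(1)$. By Lemma A.1, the conditional rejection probability is at most $\Phi(z(|\nu|))+o(1)=\alpha e^{|\nu|}+o(1)$. Multiplying by the probability of $\mathcal E$ proves a).

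b) Now take $O=\{\|x\|>b_n/2\}$ and $Q_i'=P_{i,n}(\cdot\mid O^c)$. The event $\mathcal E$ has probability tending to one, and it implies the first condition in (2). By (A), (A.1) and (A.2), we have $m_q(Q_i')\to L-B_i$ and $\psi_{\mathbf Q'}(\mathbf A_n)=\psi_n(\mathbf A_n)+o(1)$.

Conditioning multiplies a variance by at most $(1-p_i)^{-1}$. Recentring at the mean of $Q_i'$ changes $\sigma$ by $O(n^{\gamma-1})$. Thus $\limsup\sigma_{\mathbf Q'}(\mathbf A_n)\le1$.

Lemma A.1 now gives $\widehat\omega\to1$ in probability and $S_n-\psi_n(\mathbf A_n)\to N(0,1)$. It also gives $\sup_x\|A_i^-\|\,|\widehat s_i(x)-s_i(x)|\to0$ in probability. The critical value in (2), divided by $\widehat\omega$, is therefore
$$\sup_\nu\Big\{\sum_i\|A_i^-\|s_i(\nu_i)-z(|\nu|)\Big\}+o_{\mathbb P}(1).$$
This supremum is bounded and equals $\psi_n(\mathbf A_n)-G_n(\mathbf A_n)$. The result follows. $\square$

**Proof of Theorem 3.1.** By uniform integrability, we can choose $b_n\to\infty$ with $b_n^q/n\to0$ so slowly that
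$$nb_n^{-q}\,\mathbb E_{P_{i,n}}[\|X\|^q1\{\|X\|>b_n/2\}]\to0\qquad\text{for all }i.\tag{A.3}$$
This implies the tail condition in Proposition 3.1b). The proof has five steps.

*Step 1: the two expressions for $V_n$ agree.* Clearly $V_n\le\inf_\nu\{D_n(\nu)+z(|\nu|)\}$. Let $v$ be a real number below the right-hand side.

The set $\{\nu\in\mathcal V:z(|\nu|)\le v\}$ is compact, and $F_n(0,\nu)>v$ outside it. So there are finitely many contrasts $\mathbf A^{(l)}$ with $\sigma_n(\mathbf A^{(l)})\le1$ and $\max_lF_n(\mathbf A^{(l)},\nu)>v$ on $\mathcal V$.

If finitely many real convex functions on a convex set are nowhere all negative, some convex combination of them is non-negative (Rockafellar, 1970, Theorem 21.1). Now $F_n$ is convex in $\nu$ and concave in $\mathbf A$, and $\sigma_n$ is a seminorm. Hence some convex combination $\mathbf A$ of the $\mathbf A^{(l)}$ has $\sigma_n(\mathbf A)\le1$ and $G_n(\mathbf A)\ge v$.

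*Step 2: the envelope is attained.* It suffices to show that $\liminf\Pi_n\ge\Phi(v)$ along any subsequence on which $V_n>v>z(0)$. Choose $\mathbf A$ with $\sigma_n(\mathbf A)\le1$ and $G_n(\mathbf A)\ge v$. We show that it can be taken in $\mathcal A_n(kM)$, with $M$ independent of $n$.

Let $a=\max_i\|A_i^-\|$, attained at $i_0$. If $a\le Mn^\gamma$, use (1). Otherwise put $t=Mn^\gamma/a<1$, so that
$$F_n(t\mathbf A,\nu)=tF_n(\mathbf A,\nu)+(1-t)z(|\nu|).$$
This is at least $v$ when $z(|\nu|)\ge v$.

When $z(|\nu|)<v$, obtain $\nu'$ from $\nu$ by adding $z^{-1}(v+1)-z^{-1}(v)$ to coordinate $i_0$. Then $z(|\nu'|)\le v+1$ and $s_{i_0}(\nu'_{i_0})-s_{i_0}(\nu_{i_0})\ge c_0n^{-\gamma}$, where $c_0$ does not depend on $\nu$ or $M$. From $F_n(\mathbf A,\nu')\ge v$ we get
$$F_n(\mathbf A,\nu)\ge c_0an^{-\gamma}-1+z(|\nu|).$$
Therefore $F_n(t\mathbf A,\nu)\ge c_0M-1+z(0)$, which is at least $v$ for large $M$.

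So $t\mathbf A$ has the required properties. Proposition 3.1 now provides valid tests with power at least $\Phi(v)-o(1)$.

*Step 3: a dual problem.* For the converse, let $\varphi_n$ have level $\alpha$ on $\mathcal P_0$. It suffices to prove $\lim\mathbb E_{\mathbf P_n}\varphi_n\le\Phi(V)$ along subsequences on which this limit exists and $V_n\to V<\infty$.

By Step 1 and $D_n\ge0$, along a further subsequence there are $\nu^{(n)}\to\nu\in\mathcal V$ with $D_n(\nu^{(n)})\to D=V-z(|\nu|)$. Fix $\delta>0$ with $|\nu|+3k\delta<\log(1/\alpha)$. By monotonicity and homogeneity, for large $n$ every contrast satisfies
$$\psi_n(\mathbf A)-\sum_i\|A_i^-\|s_i(\nu_i+\delta)\le(D+\delta)\sigma_n(\mathbf A).\tag{A.4}$$

Choose a finite-rank orthogonal projection $\Theta$ with $\mathbb E_{P_{i,n}}\|X-\Theta X\|^2\le n^{-2}$ for all $i$. On the finite-dimensional space of contrasts with $A_i=\Theta A_i\Theta$, consider the continuous concave function
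$$J(\mathbf A)=\psi_n(\mathbf A)-\sum_i\|A_i^-\|s_i(\nu_i+2\delta)-\tfrac12\sigma_n^2(\mathbf A).$$
By (A.4) and (1), $J(\mathbf A)\le(D+\delta)^2/2-c_0n^{-\gamma}|\mathbf A|$. Since $J(0)=0$, there is a maximizer $\mathbf A$, and $|\mathbf A|\le Cn^\gamma$. Differentiating $J(t\mathbf A)$ at $t=1$ and using (A.4) gives $\sigma_n(\mathbf A)\le D+\delta$.

Put $f_i(x)=-n_i^{-1}[\langle x,A_ix\rangle-\operatorname{tr}\{A_i\Gamma(P_{i,n})\}]$. Write $\mathbb E_i$ for expectation under $P_{i,n}$. Then
$$\mathbb E_if_i=0,\qquad\sum_in_i\mathbb E_if_i^2\le(D+\delta)^2,\qquad|f_i(x)|\le Cn^{-2/q}(1+\|x\|^2).$$

The gradient of $\psi_n-\sigma_n^2/2$ with respect to $A_i$ is $\mathbb E_i[(1+f_i)\,\Theta X\otimes\Theta X]$. Also,
$$-s\|A^-\|=\min\{\operatorname{tr}(AH):H\succeq0,\ \operatorname{tr}H\le s\},$$
so all supergradients of this function belong to that set of $H$. The first-order condition under the constraint $\sum A_i=0$ therefore gives operators $\Lambda$ and $H_i\succeq0$ such that
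$$\mathbb E_i[(1+f_i)\,\Theta X\otimes\Theta X]+H_i=\Lambda,\qquad\operatorname{tr}H_i\le s_i(\nu_i+2\delta),\qquad1\le i\le k.\tag{A.5}$$

*Step 4: a least favourable null distribution.* Let
$$h_i=f_i1\{\|x\|\le b_n\}-\mathbb E_i[f_i1\{\|X\|\le b_n\}].$$
Then $\mathbb E_ih_i=0$, $\sup|h_i|\to0$ and $\mathbb E_ih_i^2\le\mathbb E_if_i^2$. For large $n$, $dQ_i'=(1+h_i)\,dP_{i,n}$ is a probability law. Its mean $\mu_i'$ satisfies $\|\mu_i'\|^2\le\mathbb E_ih_i^2\,\mathbb E_i\|X\|^2=O(1/n)$, and $m_q(Q_i')\to L-B_i$.

By (A.3) and $q\ge4$,
$$\mathbb E_i[|f_i-h_i|\,\|X\|^2]\le Cn^{-2/q}b_n^{4-q}\,\mathbb E_i[\|X\|^q1\{\|X\|>b_n\}]=o(n^{-\gamma}).$$
Moreover, $\|X\otimes X-\Theta X\otimes\Theta X\|_1\le2\|X\|\,\|X-\Theta X\|$, whose expectation under $Q_i'$ is $O(1/n)$.

Put $p_i=(\nu_i+3\delta)/n_i$. These bounds and (A.5) show that
$$E_i=(1-p_i)\Gamma(Q_i')+H_i-\Lambda\quad\text{satisfies}\quad\|E_i\|_1=o(n^{-\gamma}).$$
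Define $H_i'=H_i-E_i+\sum_l(E_l^++E_l^-)$. This operator is non-negative, with $\operatorname{tr}H_i'\le(1+o(1))s_i(\nu_i+2\delta)$. In addition, $(1-p_i)\Gamma(Q_i')+H_i'$ does not depend on $i$.

Let $Q_i''$ be the law of $\mu_i'\pm(\operatorname{tr}H_i'/p_i)^{1/2}e$. Here $e$ is drawn from an orthonormal eigenbasis of $H_i'$ with probability proportional to the eigenvalue, and the sign is fair and independent of $e$. If $H_i'=0$, take the point mass at $\mu_i'$. Then $Q_i''$ has mean $\mu_i'$ and covariance operator $H_i'/p_i$.

The mixtures $Q_i=(1-p_i)Q_i'+p_iQ_i''$ therefore have exactly the same covariance operator. Their moments satisfy
$$m_q(Q_i)=(1-p_i)m_q(Q_i')+p_i^{1-q/2}(\operatorname{tr}H_i')^{q/2}\le L-B_i+B_i\Big(\frac{\nu_i+2\delta}{\nu_i+3\delta}\Big)^{q/2-1}+o(1).$$
Hence $\mathbf Q\in\mathcal P_0$ for large $n$.

*Step 5: the power bound.* We have $\alpha\ge\mathbb E_{\mathbf Q}\varphi_n\ge\prod_i(1-p_i)^{n_i}\,\mathbb E_{\mathbf Q'}\varphi_n$. Thus
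$$\limsup\mathbb E_{\mathbf Q'}\varphi_n\le\alpha e^{|\nu|+3k\delta}.$$

Along a subsequence, $\sum_in_i\mathbb E_ih_i^2\to d^2$ with $0\le d\le D+\delta$. Since $\sup|h_i|\to0$, Taylor's formula and Lindeberg's theorem apply to the log-likelihood ratio $\sum_{i,j}\log(1+h_i(X_{ij}))$. Under $\mathbf P_n$, it converges to $N(-d^2/2,d^2)$.

Denote the likelihood ratio by $\mathcal L_n$. For every $y>0$,
$$\mathbb E_{\mathbf P_n}\varphi_n\le y\,\mathbb E_{\mathbf Q'}\varphi_n+\mathbb E_{\mathbf P_n}(1-y\mathcal L_n)_+.$$
Passing to the limit and minimizing in $y$ gives the Neyman–Pearson bound for two unit-variance normal laws at distance $d$:
$$\lim\mathbb E_{\mathbf P_n}\varphi_n\le\Phi\big(d+z(|\nu|+3k\delta)\big).$$
Letting $\delta\to0$ completes the proof. $\square$

**Proof of Corollary 3.1.** Let $K_n\to0$, and fix $\nu\in\mathcal V$ with positive coordinates. If $\sigma_n(\mathbf A)\le1$, then (1) gives $\psi_n(\mathbf A)\le K_n+K_nn^{-\gamma}\sum\|A_i^-\|$. So $D_n(\nu)\le K_n$ for large $n$, and $\limsup V_n\le z(|\nu|)$. Let $\nu\to0$.

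For the second claim, normalize a contrast so that $\sigma_n(\mathbf A)+n^{-\gamma}|\mathbf A|=1$. Then $G_n(\mathbf A)\ge\psi_n(\mathbf A)-C$, so $V_n\ge K_n-C$. $\square$

**Proof of Theorem 4.1.** We have $\psi_n=\epsilon_n\psi_*$, where $\psi_*(\mathbf A)=\sum_{i\ge2}\operatorname{tr}(A_i\Delta_i)\le C|\mathbf A|$. Thus $K_n\le C\epsilon_nn^\gamma$. This proves c), and also a) when $q=4$.

By the spectral theorem, $\mathcal I^{1/2}$ is the smallest constant such that $\psi_*\le\mathcal I^{1/2}\sigma_*$ on Hilbert–Schmidt contrasts. No finite constant works if $\mathcal I=\infty$. When $\mathcal I<\infty$, the inequality extends to all contrasts. To see this, replace $A_i$ by $\Theta A_i\Theta$, let the finite-rank projections $\Theta$ increase to the identity, and use dominated convergence. We also use
$$\|\langle X,AX\rangle-\langle W,AW\rangle\|_{L^2}\le\|A\|\,\|X-W\|_{L^4}\|X+W\|_{L^4}.\tag{A.6}$$

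Suppose that $\mathcal I<\infty$. In model (3), conditioning on $W_i$ gives
$$\operatorname{Var}\langle X_i,AX_i\rangle\ge\operatorname{Var}\langle W_i,AW_i\rangle.\tag{A.7}$$
In model (4), the bound $|(1+\epsilon d)^{1/2}-1|\le\epsilon|d|$ gives $\|X_i-W_i\|_{L^4}\le C\epsilon_n$. So in both models $\sigma_*(\mathbf A)\le C\sqrt n\,\sigma_n(\mathbf A)+C\epsilon_n|\mathbf A|$. It follows that $K_n\le C(\epsilon_n\sqrt n+\epsilon_n^2n^\gamma)$, which proves a).

For b), write $K_n(\epsilon)$ for the value of $K_n$ when $\epsilon_n=\epsilon$. For a fixed contrast, (A.6) and $\gamma>1/2$ give
$$\sqrt n\{\sigma_n(\mathbf A)+n^{-\gamma}|\mathbf A|\}\to\sigma_*(\mathbf A),$$
uniformly in $0<\epsilon\le n^{-1/2}$. As $\mathcal I=\infty$, there are contrasts with $\psi_*=1$ and $\sigma_*$ arbitrarily small. Hence
$$M_n=\inf_{0<\epsilon\le n^{-1/2}}\frac{K_n(\epsilon)}{\epsilon\sqrt n}\to\infty.$$
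For $\epsilon_n=(nM_n)^{-1/2}$ we obtain $K_n\ge M_n^{1/2}\to\infty$. $\square$

**Proof of Theorem 4.2.** Part b) follows from Theorem 5.1 with $B_0=B$, whose proof does not use the present theorem. For a), it suffices to show that $V_n\le z_\beta$ whenever $\epsilon_n\le\epsilon_n^*(\beta)$. Suppose instead that $\sigma_n(\mathbf A)\le1$ and $G_n(\mathbf A)>z_\beta$.

Let $A=-A_1=\sum_{i\ge2}A_i$, $a=\|A_1^-\|$ and $T=\Gamma^{1/2}A\Gamma^{1/2}$. Since $T\preceq a\Gamma$, the min-max principle shows that the ordered eigenvalues $y_j$ of $T^+$ satisfy $0\le y_j\le a\lambda_j$.

As $0\preceq\Delta\preceq\Gamma$, we can write $\Delta=\Gamma^{1/2}H\Gamma^{1/2}$ with $0\preceq H\preceq\mathrm{Id}$. Hence
$$\psi_n(\mathbf A)=\epsilon_n\operatorname{tr}(TH)\le\epsilon_n\sum_jy_j.$$
For Gaussian $W_i$, $\operatorname{Var}\langle W_i,A_iW_i\rangle=2\|\Gamma^{1/2}A_i\Gamma^{1/2}\|_2^2$. By (A.7) and the Cauchy–Schwarz inequality,
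$$1\ge\sigma_n^2(\mathbf A)\ge2\Big(\frac1{n_1}+\frac1{n-n_1}\Big)\|T\|_2^2\ge\frac2N\sum_jy_j^2 .$$

Taking $\nu=(x,0,\dots,0)$ with $0\le x\le x_\beta$ gives
$$\epsilon_n\sum_j y_j>as_1(x)+z_\beta-z(x)\ge0.$$
Thus $a>0$ and $\epsilon_n\sum y_j/a>c_n(1/a)$.

Choose $t>0$ with $u(t)=\sum y_j/a$, which is possible because this number lies in $(0,\operatorname{tr}\Gamma]$. Put $v_j=\min(\lambda_j,t)$. If $v_j<t$, then $y_j/a\le v_j$. So for every $j$,
$$(y_j/a)^2-v_j^2\ge2v_j(y_j/a-v_j)\ge2t(y_j/a-v_j).$$
Summing gives $\sum v_j^2\le\sum(y_j/a)^2$, and therefore $w_n(t)\le1/a$. Since $c_n$ is non-decreasing, we get $\epsilon_n>c_n(w_n(t))/u(t)\ge\epsilon_n^*(\beta)$. This is a contradiction. $\square$

**Proof of Corollary 4.1.** The definition of $c_n$, with the choices $x=0$ and $x=x_\beta$ for the lower bound, gives
$$c_n(w)\asymp n^{-\gamma}+w.\tag{A.8}$$

a) The infimum may be restricted to $t\le\lambda_1$. In this range, $u(t)\asymp t^{1-1/r}$ and $w_n(t)\asymp n^{-1/2}t^{1-1/(2r)}$. Hence
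$$\epsilon_n^*(\beta)\asymp\inf_{0<t\le\lambda_1}\{n^{-\gamma}t^{-(1-1/r)}+n^{-1/2}t^{1/(2r)}\}\asymp n^{-(r-2/q)/(2r-1)}.$$
This holds for every $\beta\in(\alpha,1)$, so Theorem 4.2 applies.

b) Here $\lambda_j=\{(j-1/2)\pi\}^{-2}$. As $t\to0$,
$$u(t)\sim2\sqrt t/\pi,\qquad\sum_j\min(\lambda_j,t)^2\sim4t^{3/2}/(3\pi),$$
so $Nw_n(t)^2\sim\pi^2u(t)^3/3$.

Since $q>4$, part a) gives $\epsilon_n^*(\beta)=o(n^{-1/2})$. Values of $t$ bounded away from zero therefore do not affect the infimum for large $n$. The same holds for values of $y$ bounded away from zero in the next display. With $y=u(t)$, we obtain
$$\epsilon_n^*(\beta)\sim\inf_{y>0}\max_{0\le x\le x_\beta}\Big\{\frac{s_1(x)}y+\frac{\pi\sqrt y}{\sqrt{3N}}(z_\beta-z(x))\Big\}.$$

The function in braces is continuous, convex in $\log y$ and concave in $x$, and $x$ ranges over a compact interval. By Sion's (1958) minimax theorem, we may exchange the two operations. Since $\inf_{y>0}(s/y+b\sqrt y)=(27sb^2/4)^{1/3}$ for $s,b\ge0$,
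$$\epsilon_n^*(\beta)^3\sim\frac{9\pi^2}{4N}\max_{0\le x\le x_\beta}s_1(x)(z_\beta-z(x))^2.$$
Equivalently, $\epsilon_n^*(\beta)\sim\rho_\beta\,n^{-(1+\gamma)/3}$, where
$$\kappa\rho_\beta^{3/2}=\max_{0\le x\le x_\beta}x^{\gamma/2}(z_\beta-z(x)).$$
If $\beta$ exceeds the limit in (5), then $\rho<\rho_\beta$. If $\beta$ is smaller than that limit, then $\rho>\rho_\beta$. Theorem 4.2 gives (5).

c) The kernel of $\Delta$ is $2\min(s,t)^2=\int_0^{\min(s,t)}4y\,dy$. Thus
$$\langle f,\Delta f\rangle=\int_0^14y\Big(\int_y^1f\Big)^2dy\le4\langle f,\Gamma f\rangle .$$
Substituting $\phi_j(t)=\sqrt2\sin\{(j-1/2)\pi t\}$ gives $\langle\phi_j,\Delta\phi_j\rangle=2\lambda_j(1-\lambda_j)$. This is at least $\lambda_j$, because $\lambda_1=4/\pi^2<1/2$.

Theorem 4.2b) therefore applies directly. Theorem 4.2a) applies with $(R_i/2,4\epsilon_n)$ in place of $(R_i,\epsilon_n)$. The order of $\epsilon_n^*(\beta)$ is given by a) with $r=2$. $\square$

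**Proof of Theorem 5.1.** Since $\widetilde B\ge B_0$, we have $\|\widetilde A\|\le Mn^\gamma$ for a deterministic $M$. Validity follows from Proposition 3.1a), conditionally on the observations set aside.

We turn to the power. Put $t_0=n^{-\gamma}$, $w^0=s_1'(x_\beta)/z'(x_\beta)\asymp n^{-\gamma}$ and $\overline w(t)=\max\{w_n(t),w^0\}$.

The concave function $x\mapsto s_1(x)+w(z_\beta-z(x))$ has non-negative derivative at $x_\beta$ if $w\le w^0$, and non-positive derivative there if $w\ge w^0$. So $c_n$ is constant on $[0,w^0]$, and
$$\sup_{0\le x<\log(1/\alpha)}\{s_1(x)+\overline w(t)(z_\beta-z(x))\}=c_n(w_n(t))\asymp\overline w(t).\tag{A.9}$$
Also $w_n(t_0)^2\le2t_0\operatorname{tr}\Gamma/N=o(n^{-2\gamma})$. Since $u$ is non-decreasing, for large $n$ the infimum defining $\epsilon_n^*(\beta)$ may be restricted to $t\ge t_0$. All $o_{\mathbb P}$ terms below are uniform over this range.

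*Step 1: the weights are estimated with small relative error.* We use the following bound of Koltchinskii and Lounici (2017). For $m$ independent centred Gaussian elements $\xi_j$ with covariance operator $\Sigma$,
$$\mathbb E\Big\|\frac1m\sum_j\xi_j\otimes\xi_j-\Sigma\Big\|\le C\Big\{\Big(\frac{\|\Sigma\|\operatorname{tr}\Sigma}m\Big)^{1/2}+\frac{\operatorname{tr}\Sigma}m\Big\},$$
with $C$ an absolute constant.

The operator $(\Gamma+t_0)^{-1/2}\widetilde\Gamma(\Gamma+t_0)^{-1/2}$ is distributed as such an average, with $m=n_0-1$, $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le n^\gamma\operatorname{tr}\Gamma=o(n_0)$. Hence $\pm(\widetilde\Gamma-\Gamma)\preceq o_{\mathbb P}(1)(\Gamma+t)$.

Put $\Omega=t(\Gamma+t)^{-1}$ and $\widetilde\Omega=t(\widetilde\Gamma+t)^{-1}$. Then $\widetilde\Omega=\Omega^{1/2}E\,\Omega^{1/2}$ with $\|E-\mathrm{Id}\|=o_{\mathbb P}(1)$. With $f(y)=1/\max(y,1-y)$, we have
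$$U_t:=g(\Gamma/t)=\Omega f(\Omega),\qquad\widetilde U_t:=g(\widetilde\Gamma/t)=\widetilde\Omega f(\widetilde\Omega).$$

Given $\delta>0$, take a polynomial $p$ with $|f-p|\le\delta$ on $[0,1]$. We have $\widetilde\Omega p(\widetilde\Omega)=\Omega^{1/2}p(E\Omega)E\,\Omega^{1/2}$ and $\pm\{\widetilde U_t-\widetilde\Omega p(\widetilde\Omega)\}\preceq\delta\widetilde\Omega$. Therefore
$$\|\Omega^{-1/2}\widetilde U_t\Omega^{-1/2}-f(\Omega)\|\le\delta\|E\|+\|p(E\Omega)E-p(\Omega)\|+\delta=2\delta+o_{\mathbb P}(1).$$
As $f\ge1$ and $\delta$ is arbitrary,
$$(1-o_{\mathbb P}(1))U_t\preceq\widetilde U_t\preceq(1+o_{\mathbb P}(1))U_t.\tag{A.10}$$

*Step 2: the threshold $\widetilde t$ is nearly optimal.* For $\lambda_j>0$, the variables $\zeta_j=\langle\phi_j,\widetilde\Gamma\phi_j\rangle/\lambda_j$ are independent, with mean one and variance $2/(n_0-1)$. The Hájek–Rényi inequality gives
$$\mathbb P\Big(\sup_d\Big|\frac1d\sum_{j\le d}(\zeta_j-1)\Big|>\delta\Big)\le\frac C{n_0\delta^2}.$$
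The weights $\min(\lambda_j,t)$ are non-increasing in $j$. So (A.10) and summation by parts yield
$$\widetilde u(t)=\operatorname{tr}(\widetilde U_t\widetilde\Gamma)=(1+o_{\mathbb P}(1))\sum_j\min(\lambda_j,t)\zeta_j=(1+o_{\mathbb P}(1))u(t).$$

The Hilbert–Schmidt norm is monotone on non-negative operators. By (A.10),
$$(N/2)^{1/2}\widetilde w(t)=\|\widetilde\Gamma^{1/2}\widetilde U_t\widetilde\Gamma^{1/2}\|_2=(1+o_{\mathbb P}(1))\|U_t^{1/2}\widetilde\Gamma U_t^{1/2}\|_2 .$$
Since $\|U_t\|\le1$ and $\|\widetilde\Gamma-\Gamma\|_2=O_{\mathbb P}(n_0^{-1/2})$, we get $\widetilde w(t)=(1+o_{\mathbb P}(1))w_n(t)+o_{\mathbb P}(n^{-\gamma})$.

Moreover, $\widetilde B\to B$ in probability, and $c_n$ is Lipschitz with constant $z_\beta-z(0)$. By (A.8), $\widetilde c(\widetilde w(t))=(1+o_{\mathbb P}(1))c_n(w_n(t))$. Write $\overline w=\overline w(\widetilde t\,)$ and $\overline c=c_n(w_n(\widetilde t\,))$. We conclude that
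$$\frac{\overline c}{u(\widetilde t\,)}=(1+o_{\mathbb P}(1))\epsilon_n^*(\beta),\qquad(1-o_{\mathbb P}(1))\frac{U_{\widetilde t}}{\overline w}\preceq\widetilde A\preceq(1+o_{\mathbb P}(1))\frac{U_{\widetilde t}}{\overline w}.\tag{A.11}$$

*Step 3: the power.* Condition on the observations set aside, and let $\mathbf A$ be the contrast used by the test. For $i\ge2$, independence of $W_i$ and $R_i$ gives
$$\operatorname{Var}\langle X_i,\widetilde AX_i\rangle=2\|\Gamma^{1/2}\widetilde A\Gamma^{1/2}\|_2^2+4\epsilon_n\operatorname{tr}(\widetilde A\Gamma\widetilde A\Delta)+\epsilon_n^2\operatorname{Var}\langle R_i,\widetilde AR_i\rangle.$$
For $i=1$, only the first term is present. We bound the three terms in turn.

- By (A.11), the first is at most $(1+o_{\mathbb P}(1))N$.
- The second is at most $4\epsilon_n\|\widetilde A\|\,\|\Gamma^{1/2}\widetilde A\Gamma^{1/2}\|_2\operatorname{tr}\Delta=O_{\mathbb P}(n^\gamma)$.
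- The third is $O(n^{2\gamma-1})$.

The last two are $o_{\mathbb P}(n)$, and $n_0=o(n)$. Hence $\sigma_n(\mathbf A)\le1+o_{\mathbb P}(1)$ for the reduced samples.

The assumption on $\Delta$ gives $\operatorname{tr}(U_t\Delta)\ge u(t)$. So $\psi_n(\mathbf A)\ge(1-o_{\mathbb P}(1))\epsilon_nu(\widetilde t\,)/\overline w$. Also, $\|A_1^-\|\le(1+o_{\mathbb P}(1))/\overline w$, and $A_i^-=0$ for $i\ge2$. Reducing the first sample multiplies $s_1$ by $1+o(1)$, and $s_1/\overline w$ is bounded. By (A.9) and (A.11),
$$G_n(\mathbf A)\ge z_\beta+\frac{\overline c}{\overline w}\Big\{(1-o_{\mathbb P}(1))\frac{\epsilon_n}{\epsilon_n^*(\beta)}-1\Big\}-o_{\mathbb P}(1),$$
where $\overline c/\overline w$ is bounded away from zero and infinity.

The tail condition of Proposition 3.1b) holds. Indeed, $W_i$ has moments of all orders, and $\mathbb P(\epsilon_n^{1/2}\|R_i\|>b_n/4)=O(n^{-q/4-1/2})=o(1/n)$.

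That proposition holds for every sequence of contrasts satisfying its conditions. It therefore holds uniformly over $\mathbf A\in\mathcal A_n(M)$ with $\sigma_n(\mathbf A)\le1+\delta_n$, for any $\delta_n\to0$. Choose $\delta_n$ so that our contrast lies in this set with probability tending to one. The power is then $\mathbb E\,\Phi(G_n(\mathbf A))+o(1)$, and both claims follow. $\square$
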